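# MINIMAX RATES FOR ERRORS-IN-VARIABLES ADDITIVE MODELS WITH MANY CONDITIONALLY INDEPENDENT COVARIATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing rates for additive regression with one mismeasured covariate do not involve the number $D$ of correctly measured covariates, and they are logarithmic under normal measurement error. This paper shows that both features can disappear when $D$ grows at least as a small power of the sample size $n$. The correctly measured covariates are assumed independent given the latent one, with an average whose mean increases in it. Their densities and that of the latent covariate are smooth on compact supports, and the regression function is bounded. Under normal measurement error, the minimax mean integrated squared error for a mismeasured component of smoothness $s\ge1$ is of order $(D\log n)^{-s}+\min\{1,D^2/n\}$. This rate is attained without knowing the covariate distribution or the error distribution. Knowing the covariate distribution does not help if it is a one-parameter exponential family in the latent covariate. If it is known and uniformly curved, $D^2$ improves to $D$, which is again sharp.

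## 1. Introduction

A mismeasured regressor is often a latent trait, such as ability in a wage equation, that also drives many of the controls. Such controls have two opposite effects. They carry information on the trait, which eases deconvolution. But they also enter the regression, and together they can imitate the effect of the trait. This paper determines the net effect in the model

$$Y=\mu+g(X^*)+m_1(Z_1)+\cdots+m_D(Z_D)+U,\qquad X=X^*+\epsilon, \tag{1.1}$$

where $Y$, $X$ and $Z=(Z_1,\ldots,Z_D)$ are observed and $\epsilon$ is a classical measurement error.

Dong, Otsu and Taylor (2022) estimate (1.1) for fixed $D$ and a known or separately estimated error distribution. They emphasize that $D$ is absent from their rates. Their benchmark is the oracle deconvolution regression of $Y-\sum_dm_d(Z_d)$ on $X$, which converges logarithmically under normal error.

We ask how far these conclusions can be improved when $D\ge n^\gamma$ for some $\gamma>0$ and the $Z_d$ are independent given $X^*$. Under smoothness, boundedness and monotonicity conditions, we show that the minimax mean integrated squared error for an $s$-smooth $g$ under normal error is of order

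$$(D\log n)^{-s}+\min\{1,D^2/n\}. \tag{1.2}$$

The upper bound holds over a nonparametric class of unknown covariate distributions. It needs no replicate, no excluded instrument and no knowledge of the error distribution. The lower bound holds as soon as the class contains one exponential family.

The risk therefore first falls and then rises with $D$. For $s=2$ its smallest order is $n^{-1/2}/\log n$, whereas no estimator based on the oracle's data has a polynomial rate. Uniform consistency is lost once $D$ is of order $\sqrt n$.

We also trace the source of the term $D^2/n$. For a known covariate distribution, it becomes $D/n$ if $X^*$ is observed. It also becomes $D/n$ if the conditional law of $Z$ is uniformly separated from one-parameter exponential families.

Fan and Truong (1993) obtained the optimal univariate deconvolution rates, and Han and Park (2018) studied additive models of fixed dimension. Han, Müller and Park (2018) and Jeon and Van Bever (2022) treat additive regression on variables whose errors vanish asymptotically. Ferrere, Gamboa and Loubes (2026) and Jirak, Meister and Rohde (2026) let the dimension grow, without measurement error.

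Many noisy indicators are used to recover a latent trait in item response theory (Ramsay, 1991; Douglas, 1997) and in econometrics (Williams, 2019; Feng, 2020). Here every indicator may also affect the response, as in the linear model of Kneip and Sarda (2011). The closest identification result is that of Ben-Moshe, D'Haultfœuille and Lewbel (2017), who use covariances of $Y$ and powers of $X$ given $Z$ in an additive model. That controls can aggravate measurement error is an old observation in linear models (Griliches, 1977). The resolution $(D\log n)^{-1/2}$ appears for binomial mixtures in Vinayak, Kong, Valiant and Kakade (2019). To our knowledge, the rate (1.2) and the role of exponential families in it are new.

Section 2 gives the assumptions and the estimator. Section 3 establishes (1.2), Section 4 treats known covariate distributions, and Section 5 concludes. Proofs are in the Appendix.

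**Notation.** For compact intervals, $A\Subset A'$ means that $A$ lies in the interior of $A'$. Let $\|\cdot\|_s$ be the Hölder norm of order $s$ on $\mathbb R$, $\varphi$ the standard normal density, and $f^{\rm ft}(t)=\int f(x)e^{\mathrm itx}dx$. Put
$$\tau=D^{-1/2},\qquad \omega_n=(D\log n)^{-s/2}.$$
The relations $\lesssim$ and $\asymp$ hold for large $n$. Their constants depend only on the constants in the assumptions, on the fixed intervals involved and, in lower bounds, on the error law. A quantity is *negligible* if it is $O(n^{-j})$ for every $j$, with the same uniformity.

## 2. Setup and estimator

Fix nondegenerate compact intervals $\mathcal I\Subset\mathcal J\Subset\mathcal X$ and constants $1\le B=B_0\le B_1\le\cdots$. The aim is to estimate $g$ on $\mathcal I$ under the normalization $\int_{\mathcal I}g=0$. Write
$$G=\mu+g,\qquad M(Z)=\sum_dm_d(Z_d),\qquad F=G(X^*)+M(Z),\qquad T=\frac1D\sum_dZ_d.$$
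For a function $\eta$, let $\eta^\circ$ be $\eta$ minus its average over $\mathcal I$, so that $g=G^\circ$. We call the law of $(X^*,Z)$ the *design*.

**Assumption 1.**

**(1):** *The density $f$ of $X^*$ vanishes outside $\mathcal X$, is at least $1/B$ on $\mathcal J$, and satisfies $\sup_{\mathbb R}|f^{(j)}|\le B_j$ for all $j\ge0$.*

**(2):** *Given $X^*=x$, the $Z_d$ are independent with densities $f_d(\cdot|x)\ge1/B$ on $[-1,1]$. For all $j\ge0$, the partial derivatives of $f_d$ of order $j$ are bounded by $B_j$ on $[-1,1]\times\mathcal X$.*

**(3):** *The function $\lambda(x)=E[T|X^*=x]$ satisfies $\lambda'\ge1/B$ on $\mathcal X$.*

Let $\mathcal D$ be the class of these designs. Part (2) is a nonparametric one-factor model. Part (3) concerns only the average, so individual covariates may be unrelated to $X^*$.

**Assumption 2.**

**(1):** *The sample $\{Y_i,X_i,Z_i\}_{i=1}^n$ is i.i.d. from (1.1), with $\|G\|_s\le B$ for a given $s\ge1$, $\|M\|_\infty\le B$ and $\max_d\|m_d''\|_\infty\le B$.*

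**(2):** *$E[U|X^*,Z]=0$ and $E[U^2|X^*,Z]\le B$.*

**(3):** *$\epsilon$ is independent of $(Y,X^*,Z)$, with $E\epsilon=0$ and $Ee^{|\epsilon|/B}\le2$.*

**Assumption 3.** *$D\ge n^\gamma$ for a fixed $\gamma>0$.*

Assumption 2 (3) allows normal and Laplace errors. To motivate the estimator, define
$$p_\eta(Z)=E[\eta(X^*)|Z],\qquad c_\eta(Z)=\mathrm{Cov}(X^*,\eta(X^*)|Z).$$
As in Ben-Moshe, D'Haultfœuille and Lewbel (2017), conditioning on $Z$ removes $M$:
$$\mathrm{Cov}(X,Y|Z)=c_G(Z).$$
The conditional variance of $X^*$ is of order $1/D$. So $c_G$ is roughly $1/D$ times a local average of $g'$ over a window of width $\tau$. The small signal produces the term $D^2/n$ in (1.2), and the averaging produces the other term.

If $D>\sqrt n$, set $\hat g=0$. Otherwise split the sample in halves, and fix intervals $\mathcal I\Subset\mathcal J_0\Subset\mathcal J_1\Subset\mathcal J_2\Subset\mathcal J$.

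The first stage uses the first half. Let $L=D^{1/100}$ and consider the moments
$$E[Ve^{\mathrm itT}],\qquad |t|\le L,\qquad V\in\{1,X^*\}\cup\{\mathbb I\{Z_d\le z\}:d\le D,\ |z|\le1\}. \tag{2.1}$$
They have unbiased sample analogs, with $X$ in place of $X^*$. Let $\hat P\in\mathcal D$ minimize the largest discrepancy between (2.1) and these analogs. Objects computed under $\hat P$ carry a hat, and $\hat x(Z)=\hat E[X^*|Z]$.

On the same half, regress $Y$ by least squares on sums of continuous piecewise linear functions of $T,Z_1,\ldots,Z_D$, each with $\lceil D^{3/4}\rceil$ equal pieces on $[-1,1]$. Truncate the fit to $[-2B,2B]$ and call it $\hat\nu(Z)$.

For the second stage, fix $x\in\mathcal I$. Among functions with $|w(Z)|\le n^2\,\mathbb I\{T\in\hat\lambda(\mathcal J_1)\}$, let $\hat w$ minimize
$$\mathcal C_x(w)=\sup_{\|\eta\|_s\le1}\big|\hat E[w(Z)\hat c_\eta(Z)]-\eta^\circ(x)\big|^2+\frac1n\hat E[w(Z)^2]. \tag{2.2}$$
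The estimator is
$$\hat g(x)=\frac1{\lceil n/2\rceil}\sum_{i>\lfloor n/2\rfloor}\hat w(Z_i)\{X_i-\hat x(Z_i)\}\{Y_i-\hat\nu(Z_i)\}, \tag{2.3}$$
truncated to $[-2B,2B]$. Both minimizations are carried out to within $1/n$ over countable dense sets, which ensures measurability.

Criterion (2.2) is that of minimax linear estimation (Donoho, 1994). The product of residuals in (2.3) follows Robinson (1988), and it limits the effect of errors in $\hat P$.

**Remark 1.** [Failure of substitution] Since $T$ is close to $\lambda(X^*)$, one might simply fit an additive model in $(T,Z_1,\ldots,Z_D)$. Such a fit predicts well, which is how $\hat\nu$ is used. It cannot separate $g$ from $M$, because $T$ is itself additive in $Z$.

## 3. Asymptotic properties

### 3.1. Upper bound

**Theorem 1.** *Under Assumptions 1–3,*
$$\sup_{x\in\mathcal I}E|\hat g(x)-g(x)|^2\lesssim(D\log n)^{-s}+\min\{1,D^2/n\},$$
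*uniformly over the designs, regression functions and error laws that they allow.*

The proxy $T$ has mean squared error of order $1/D$. The first term of the bound is smaller, and it uses the full smoothness of $g$.

### 3.2. Lower bounds

Fix an error law satisfying Assumption 2 (3). For $\mathcal D'\subset\mathcal D$ let
$$\mathcal R(\mathcal D')=\inf_{\tilde g}\ \sup\ E\int_{\mathcal I}(\tilde g-g)^2,$$
where the supremum is over models that satisfy Assumption 2 and have this error law and a design in $\mathcal D'$. The estimator may depend on $\mathcal D'$ and on the error law.

For a vector $b=(b_1,\ldots,b_D)$ of functions on $[-1,1]$, define the Hilbert seminorm
$$|b|_*^2=\frac1D\sum_d\mathrm{Var}\,b_d(V_0),\qquad V_0\text{ uniform on }[-1,1].$$
Let $\psi(x)=(\partial_x\log f_d(\cdot|x))_{d\le D}$ be the vector of scores.

A design is *flat* if the vectors $\psi(x)$, $x\in\mathcal X$, are all proportional in this seminorm. Equivalently, the laws of $Z$ given $X^*=x$ form a one-parameter exponential family. An example is the truncated normal factor model $f_d(z|x)\propto\exp\{-(z-a_dx)^2/2\}$ with $a_d\in[1/2,2]$. So $\mathcal D$ contains flat designs when the $B_j$ are large enough.

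**Theorem 2.** *Suppose Assumption 3 holds and $P\in\mathcal D$.*

**(1):** *$\mathcal R(\{P\})\gtrsim\min\{1,D/n\}$, even if $X^*$ is observed.*

**(2):** *If $P$ is flat and $\epsilon$ has an absolutely continuous density with finite Fisher information for location, then $\mathcal R(\{P\})\gtrsim\min\{1,D^2/n\}$.*

**(3):** *If $\epsilon$ is normal with positive variance, then $\mathcal R(\{P\})\gtrsim(D\log n)^{-s}$.*

All three bounds are proved with $U$ standard normal and independent of the covariates. With Theorem 1 they give the main result.

**Corollary 1.** *Suppose Assumption 3 holds, $\epsilon$ is normal with positive variance, and $\mathcal D'\subset\mathcal D$ contains a flat design. Then*
$$\mathcal R(\mathcal D')\asymp(D\log n)^{-s}+\min\{1,D^2/n\}.$$
*In particular, $\mathcal R(\mathcal D')\to0$ if and only if $D=o(\sqrt n)$.*

The right-hand side is smallest at $D\asymp(n/\log^sn)^{1/(s+2)}$, where it is of order $(n\log^2n)^{-s/(s+2)}$.

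**Remark 2.** [Comparison with Dong, Otsu and Taylor (2022)] Their theorems concern fixed $D$, and Corollary 1 does not contradict them. It shows that the absence of $D$ from the rate does not extend to growing $D$. Their oracle also ceases to be the right benchmark. Under normal error, every estimator based only on $\{X_i,Y_i-M(Z_i)\}$ has worst-case risk $\gtrsim n^{-a}$ for every $a>0$, at every design in $\mathcal D$. This is proved at the end of Appendix A.2.

**Remark 3.** [Ordinary smooth errors] For $D\ge n^{1/(s+2)}$ and classes containing a flat design, Theorems 1 and 2 (2) give the sharp rate $\min\{1,D^2/n\}$ for every error law covered by both. This includes the Laplace law. Its univariate deconvolution rate $n^{-2s/(2s+5)}$ is beaten at $D\asymp n^{1/(s+2)}$, and it is unattainable once $D^2\gg n^{5/(2s+5)}$.

## 4. Case of known covariate distribution

By Corollary 1, knowing a flat design does not improve the rate. For $\kappa>0$, call a design *$\kappa$-curved* if
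$$\inf_{a\in\mathbb R}|\psi(x_1)-a\psi(x_2)|_*\ge\kappa\qquad\text{for some }x_1,x_2\in\mathcal I.$$
This is a global analog of nonzero statistical curvature in the sense of Efron (1975). An example is $f_d(z|x)=(1+xz)/2$ with $\mathcal X=[-1/2,1/2]$.

If all $f_d$ equal one fixed family that is real analytic in $x$, the design is either flat or $\kappa$-curved for some $\kappa>0$. The reason is that proportionality of the scores on $\mathcal I$ extends analytically to $\mathcal X$.

**Theorem 3.** *Suppose Assumption 3 holds and $P\in\mathcal D$ is known.*

**(1):** *If $P$ is $\kappa$-curved for a fixed $\kappa>0$ and $\epsilon$ is normal with positive variance, then*
$$\mathcal R(\{P\})\asymp(D\log n)^{-s}+\min\{1,D/n\}.$$

**(2):** *If $X^*$ is observed, the minimax risk is of order $n^{-2s/(2s+1)}+\min\{1,D/n\}$.*

The following table collects the results for normal error and $n^\gamma\le D\le\sqrt n$.

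| Observed regressor | Design | Minimax risk |
|---|---|---|
| $X^*$ | known | $n^{-2s/(2s+1)}+D/n$ |
| $X$ | known, $\kappa$-curved | $(D\log n)^{-s}+D/n$ |
| $X$ | known, flat | $(D\log n)^{-s}+D^2/n$ |
| $X$ | unknown, possibly flat | $(D\log n)^{-s}+D^2/n$ |

For $n^{1/(s+1)}\le D\le\sqrt n$, measurement error thus costs nothing in rate at a known curved design, and a factor $D$ at a flat one. At a curved design, $E[g(X^*)|Z]$ contains interactions between the $Z_d$ that an additive $M$ cannot absorb. The estimator for part (1) uses these interactions and does not use $X$.

## 5. Conclusion

In a smooth one-factor design with polynomially many correctly measured covariates, their number governs the difficulty of estimating the mismeasured component. A moderate number gives polynomial rates under normal error. Order $\sqrt n$ of them rule out uniform consistency when flat designs are allowed.

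The estimator is built to establish the rate, and we make no claim about its computational cost. The sharp rate remains open for subpolynomial growth of $D$ and for classes consisting only of unknown curved designs.

## Appendix A. Proofs for Section 3

Let $P_x$ and $E_x$ refer to the law of $Z$ given $X^*=x$. Put
$$\ell(x)=\sum_d\log f_d(Z_d|x),\qquad I(x)=E_x[\ell'(x)^2],\qquad\sigma(x)=I(x)^{-1/2}.$$
Since $\lambda'(x)=\mathrm{Cov}_x(T,\ell'(x))\le\tau I(x)^{1/2}$, Assumption 1 and Hoeffding's inequality give
$$I\asymp D,\qquad|I'|\lesssim D,\qquad P_x(|T-\lambda(x)|>y)\le2e^{-Dy^2/2}. \tag{A.1}$$
Since the $f_d$ are bounded above and below,
$$\mathrm{Var}_x\Big(\sum_db_d(Z_d)\Big)\asymp D|b|_*^2,\qquad\text{so that}\qquad|\psi(x)|_*\asymp1. \tag{A.2}$$
For $\|\eta\|_s\le1$ and an interval $A$, define
$$H_\eta(x)=\int\eta'\big(x+\sqrt2\sigma(x)u\big)\varphi(u)du,$$
$$\Omega_\eta(A)=\omega_n+\sup\{|\eta(y)-\eta(y')|:y,y'\in A,\ |y-y'|\le\tau\}.$$
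The term $\omega_n$ lets $\Omega_\eta$ absorb negligible quantities when $D\le n$.

### A.1. Proof of Theorem 1

Since $|g|\le2B$, we may assume $D\le\sqrt n$. Put $r_n^2=\omega_n^2+D^2/n$ and fix $x\in\mathcal I$.

**Step 1:** Show that $\mathcal C_x(\hat w)\lesssim r_n^2$ for every realization of $\hat P$.

Take any design in $\mathcal D$ and let $\bar c_\eta(y)=E_yc_\eta$. For $\|\eta\|_s\le1$ and $A\Subset A'\subset\mathcal J_0$, Lemma 3 (1) gives
$$\|H_\eta\|_{L_2(A)}\lesssim D\|\bar c_\eta\|_{L_2(\mathcal J_0)}+\Omega_\eta(A').$$
By Lemma 4 and homogeneity,
$$|\eta^\circ(x)|\lesssim D\|\bar c_\eta\|_{L_2(\mathcal J_0)}+\omega_n\|\eta\|_s.$$
Lemma 1, applied in $L_2(\mathcal J_0,f)$, yields a function $v$ supported in $\mathcal J_0$ such that
$$Ev(X^*)^2\lesssim D^2,\qquad\big|E[v(X^*)c_\eta(Z)]-\eta^\circ(x)\big|\lesssim\omega_n\|\eta\|_s.$$

Let $w=E[v(X^*)|Z]\,\mathbb I\{T\in\lambda(\mathcal J_1)\}$. Then $Ew^2\lesssim D^2$. By (A.1), $E[|v(X^*)|\mathbb I\{T\notin\lambda(\mathcal J_1)\}]$ is negligible, so $|E[wc_\eta]-\eta^\circ(x)|\lesssim\omega_n\|\eta\|_s$.

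The logarithm of the density of $X^*$ given $Z$ is $O(D)$-Lipschitz on $\mathcal J$, so that density is $O(D)$ there. Hence $|w|\lesssim D^2\le n$, and $w$ is admissible in (2.2).

**Step 2:** Show that $E\|\hat\nu-F\|_{L_2(P)}^2\lesssim D^{-1/5}$.

The function $G\circ\lambda^{-1}$, extended by constants, is Lipschitz. Its value at $T$ is therefore within $O(\tau)$ of $G(X^*)$ in $L_2(P)$. Linear interpolation changes this function by $O(D^{-3/4})$ and each $m_d$ by $O(D^{-3/2})$. So the regression space contains an element within $O(\tau)$ of $F$. By orthogonality, this element and $F$ are both within $O(\tau)$ of $E[Y|Z]$.

We use Theorem 11.3 of Györfi, Kohler, Krzyżak and Walk (2002). For a bounded regression function and bounded conditional variance, it bounds the risk of truncated least squares on a space of dimension $N$ by $CN\log n/n$ plus eight times the squared approximation error. This gives
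$$E\|\hat\nu-F\|_{L_2(P)}^2\lesssim D^{7/4}\log n/n+D^{-1}\lesssim D^{-1/5}.$$

**Step 3:** Pass from $\hat P$ to $P$.

Condition on the first half of the sample, on the event of Lemma 6. Let $\delta=D^{1/25}n^{-1/2}$ and note that $\sqrt D\,\delta\log n\to0$. Define
$$\mathcal T=\Big\{X^*\in\mathcal J_2,\quad\Big|\log\frac{d\hat P}{dP}\Big|\le\sqrt D\,\delta\log n,\quad|X^*-\hat x(Z)|\le\tau\log^3n\Big\}.$$
The set $\{\hat w\ne0\}\setminus\mathcal T$ has negligible probability under both $P$ and $\hat P$. We check the three conditions in turn.

- The first follows from (A.1), because $\hat w\neq0$ requires $T\in\hat\lambda(\mathcal J_1)$ and $|\hat\lambda-\lambda|\lesssim\delta$ on $\mathcal J_2$.
- Given $X^*\in\mathcal J_2$, the log likelihood ratio is $O(\delta)$ plus a sum of $D$ independent terms. Each term is $O(\delta)$ and has mean $O(\delta^2)$ under either law. Hoeffding's inequality gives the second condition.
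- The third holds under $\hat P$ by Lemma 2 (1). It transfers to $P$ by the second.

Let $\Xi=\hat w(Z)\{X^*-\hat x(Z)\}\{F-\hat\nu(Z)\}$. By Assumption 2, the conditional mean of (2.3) is $E_P\Xi$. Under $\hat P$, the residual $X^*-\hat x(Z)$ is orthogonal to all functions of $Z$, so $\hat E\Xi=\hat E[\hat w\hat c_G]$. By Step 1, this is within $O(r_n)$ of $g(x)$.

Since $|\Xi|\lesssim n^2$, restricting to $\mathcal T$ and applying the Cauchy–Schwarz inequality gives, up to a negligible term,
$$|E_P\Xi-\hat E\Xi|\lesssim\delta\log^4n\,(\hat E\hat w^2)^{1/2}\|F-\hat\nu\|_{L_2(P)}\lesssim r_nD^{1/25}\log^4n\,\|F-\hat\nu\|_{L_2(P)}.$$
By Step 2, the square of this bound has expectation $o(r_n^2)$.

The conditional variance of (2.3) is $\lesssim E_P\hat w^2/n\lesssim(\hat E\hat w^2+1)/n\lesssim r_n^2$. Truncation cannot increase the error, and it makes the contribution of the exceptional event in Lemma 6 negligible. $\square$

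### A.2. Proof of Theorem 2

Take $U\sim N(0,1)$ independent of the covariates. We use Le Cam's two-point bound (Tsybakov, 2009, Chapter 2). If two models give sample laws at total variation distance at most $1/2$, the minimax risk is at least a constant times the squared $L_2(\mathcal I)$ distance between their functions $g$. Below, $c$ is a small constant, and smooth functions on $\mathcal X$ are extended to $\mathbb R$ with bounded Hölder norm.

**Part (1).** Compare $F=0$ with $F=\theta\{\lambda(X^*)-T\}$, where $\theta=c\min\{1,\sqrt{D/n}\}$. Both satisfy Assumption 2. With $X^*$ observed, the Kullback–Leibler divergence between the samples is at most $n\theta^2/(2D)\le c^2$. Since $\lambda'\ge1/B$, the squared separation is $\gtrsim\theta^2$.

**Part (2).** Fix $x_*\in\mathcal I$ and write $\psi(x_*)=(t_1,\ldots,t_D)$. Flatness means that $\psi(x)=\vartheta(x)\psi(x_*)$ in the seminorm. Taking the inner product with $\psi(x_*)$ shows that $\vartheta$ has a bounded derivative. By (A.2) and continuity, $\vartheta\asymp1$. Put
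$$S=\frac1D\sum_dt_d(Z_d),\qquad\eta(x)=E_xS,\qquad R=\eta(X^*)-S.$$
Scores have conditional mean zero, so
$$\ell'(x)=D\vartheta(x)\{S-\eta(x)\},\qquad\eta'(x)=\frac{I(x)}{D\vartheta(x)}\asymp1.$$

The density of $X^*$ given $(X,Z)$ is proportional to $f(x)f_\epsilon(X-x)e^{\ell(x)}$. Integration by parts, as in Diaconis and Ylvisaker (1979), gives
$$E[R|X,Z]=\frac1DE\Big[\frac1{\vartheta(X^*)}\Big\{\frac{f'}f(X^*)-\frac{f_\epsilon'}{f_\epsilon}(\epsilon)-\frac{\vartheta'}\vartheta(X^*)\Big\}\Big|X,Z\Big].$$
The Fisher information of $f$ is bounded, because $f'^2\le2B_2f$ and $\mathcal X$ is compact. Hence $E(E[R|X,Z])^2\lesssim D^{-2}$. Also $|R|\lesssim1$ and $ER^4\lesssim D^{-2}$.

Compare $F=0$ with $F=\theta R$, where $\theta=c\min\{1,D/\sqrt n\}$. This function is additive and satisfies Assumption 2. With $\mathrm{He}_j$ the Hermite polynomials,
$$\varphi(y-a)=\varphi(y)\sum_{j\ge0}\frac{a^j}{j!}\mathrm{He}_j(y),\qquad\int\mathrm{He}_j\mathrm{He}_l\,\varphi=j!\,\mathbb I\{j=l\}. \tag{A.3}$$
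So the $\chi^2$-divergence for one observation $(Y,X,Z)$ is
$$\sum_{j\ge1}\frac{\theta^{2j}}{j!}E\big(E[R^j|X,Z]\big)^2\lesssim\frac{\theta^2}{D^2}+\theta^4ER^4\lesssim\frac{c^2}n.$$
The squared separation is again $\gtrsim\theta^2$.

**Part (3).** By part (1), we may assume $D\le n$. Fix a smooth nonzero $\chi$ supported in $\mathcal I$ with $0\le\chi\le1$. Let $K=C_0\sqrt{D\log n}$, with $C_0$ and $J$ as in Lemma 5. Take $M=0$ and
$$G_\pm(x)=\pm\theta\chi(x)\cos(Kx),\qquad\theta=cK^{-s}.$$
These satisfy Assumption 2, and the squared separation is $\asymp\theta^2$.

Put $\alpha_{j,y}(x)=\chi(x)^jf_\epsilon(y-x)$, so that $\int\|\alpha_{j,y}\|_J\,dy\lesssim j^J$. By (A.3), the $L_1$ distance between the two laws of one observation is at most
$$2\sum_{j\text{ odd}}\frac{\theta^j}{\sqrt{j!}}\int E\Big|E\big[\alpha_{j,y}(X^*)\cos^j(KX^*)\big|Z\big]\Big|dy. \tag{A.4}$$
For odd $j$, $\cos^j(Kx)$ is a convex combination of functions $e^{\mathrm itx}$ with $|t|\ge K$. By Lemma 5, (A.4) is $O(n^{-2})$, which proves part (3).

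For Remark 2, use the same pair with $K=n^{a/(2s)}$. When $Z$ is not observed, the conditional expectation in (A.4) becomes an unconditional one. Repeated integration by parts in $x$ then makes (A.4) negligible. $\square$

## Appendix B. Proofs for Section 4

### B.1. Proof of Theorem 3

The lower bounds follow from Theorem 2 and, for the term $n^{-2s/(2s+1)}$, from the classical univariate bound (Stone, 1982) applied with $M=0$.

For the upper bounds we may assume $D\le n$. Let $\Pi$ be the orthogonal projection in $L_2(P)$ onto the closure of the additive functions $W=\sum_db_d(Z_d)$.

**Part (1).** Let $\|\eta\|_s\le1$, fix an additive $W$, and put $e=\|p_\eta-W\|_{L_2(P)}$. Let $\mathcal I\subset A\Subset A'\subset\mathcal J_0$ and $a(x)=\sigma(x)^2H_\eta(x)$.

For $x\in A$, apply Lemma 3 (2) to the standardized version of the additive function $a(x)\ell'(x)-W$. This gives
$$\mathrm{Var}_x^{1/2}\{a(x)\ell'(x)-W\}\le\{E_x(p_\eta-W)^2\}^{1/2}+O(\tau\Omega_\eta(A')).$$
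Squaring, integrating and using (A.2),
$$D\int_A|a(x)\psi(x)-b|_*^2dx\lesssim e^2+\tau^2\Omega_\eta(A')^2. \tag{B.1}$$

The lines spanned by $\psi(x_1)$ and $\psi(x_2)$ meet at an angle bounded away from zero. So $b$ is at distance $\gtrsim|b|_*$ from one of them. Since $\psi$ is Lipschitz and $|\psi|_*\asymp1$, the same holds for the line spanned by $\psi(x)$, for all $x$ in a subinterval of $\mathcal I$ of length $\gtrsim1$.

The integral in (B.1) is therefore $\gtrsim|b|_*^2$. By the triangle inequality it is also $\gtrsim\int_Aa^2$. Hence
$$\|H_\eta\|_{L_2(A)}\lesssim\sqrt D\,e+\Omega_\eta(A').$$
Apply Lemma 4 and minimize over $W$. For $x\in\mathcal I$ we obtain
$$|\eta^\circ(x)|\lesssim\sqrt D\,\|p_\eta-\Pi p_\eta\|_{L_2(P)}+\omega_n\|\eta\|_s.$$

Lemma 1 gives a function $w(Z)$, orthogonal to all additive functions, with
$$Ew^2\lesssim D,\qquad|E[wp_\eta]-\eta^\circ(x)|\lesssim\omega_n\|\eta\|_s.$$
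The estimator $n^{-1}\sum_iw(Z_i)Y_i$ has bias $O(\omega_n)$ and variance $O(D/n)$.

**Part (2).** Now put $e=\|\eta(X^*)-W\|_{L_2(P)}$ and $\bar W(x)=E_xW$. Then $\|\eta-\bar W\|_{L_2(\mathcal J)}\lesssim e$ and $E\,\mathrm{Var}(W|X^*)\le e^2$. By (A.2), $\mathrm{Var}_xW\lesssim e^2$ for every $x$, so
$$|\bar W'(x)|=|\mathrm{Cov}_x(W,\ell'(x))|\lesssim\sqrt D\,e.$$
Smooth $\eta=(\eta-\bar W)+\bar W$ with a compactly supported kernel of order at least $s$ and bandwidth $h=n^{-1/(2s+1)}$. This yields
$$|\eta^\circ(x)|\lesssim(h^{-1/2}+\sqrt D)e+h^s\|\eta\|_s.$$
Lemma 1 gives a weight $w(X^*,Z)$ as before. The resulting estimator has risk $\lesssim h^{2s}+(h^{-1}+D)/n$. $\square$

## Appendix C. Lemmas

Throughout, the design belongs to $\mathcal D$ and $n^\gamma\le D\le n$. Let $k$ be a real even Schwartz function such that $k^{\rm ft}$ equals one near zero and vanishes outside $[-1,1]$. Write $k_K(y)=Kk(Ky)$. Then $\|\eta-\eta*k_K\|_\infty\le C_qK^{-q}\|\eta\|_q$ for every $q>0$.

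**Lemma 1.** *Let $\Lambda$ be a linear map from a normed space into a Hilbert space. Let $l$ be a linear functional with $|l(\eta)|\le C_1\|\Lambda\eta\|+C_2\|\eta\|$. Then there is a vector $v$ with $\|v\|\le C_1$ and $|l(\eta)-\langle v,\Lambda\eta\rangle|\le C_2\|\eta\|$ for all $\eta$.*

*Proof.* Use the Hahn–Banach theorem to extend $(\Lambda\eta,\eta)\mapsto l(\eta)$ to the product space, normed by $C_1\|\cdot\|+C_2\|\cdot\|$. Let $v$ represent the restriction of the extension to the first factor. $\square$

The next lemma is a Laplace approximation. Fix $A\Subset\mathcal J$ and $x\in A$. Write
$$\sigma=\sigma(x),\qquad\xi=\sigma\ell'(x),\qquad\zeta=\tau\{\ell''(x)+I(x)\}.$$
Under $P_x$, both $\xi$ and $\zeta$ are sums of independent centered terms of size $O(\tau)$, so they are uniformly sub-Gaussian. Let $\pi$ be the conditional density of $(X^*-x)/\sigma$ given $Z$. On the *window* $|u|\le\log^2n$, put
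$$\rho(u)=\ell(x+\sigma u)-\ell(x)-\xi u+\frac{u^2}2+\log\frac{f(x+\sigma u)}{f(x)}.$$
Direct differentiation gives
$$\rho(0)=0,\qquad|\rho'(0)|+|\rho''(0)|\lesssim\tau(1+|\zeta|),\qquad|\rho^{(j)}|\le C_j\tau^{j-2}\quad(j\ge3). \tag{C.1}$$

**Lemma 2.**

**(1):** *Outside an event of negligible $P_x$-probability, $|\xi|,|\zeta|\le\log n$, the mass of $\pi$ outside the window is negligible, and on the window $\pi(u)=N^{-1}\varphi(u-\xi)e^{\rho(u)}$ with $N=1+o(1)$.*

**(2):** *The variable $\mathcal N=\int(1+u^2)|\pi(u)-\varphi(u-\xi)|du$ satisfies $E_x\mathcal N^4\lesssim\tau^4$.*

*Proof.* Let $\mathcal E$ be the event that $|\xi|,|\zeta|\le\log n$ and $|T-\lambda(x)|\le\tau\log n$. Its complement has negligible probability. By (A.1) and $\lambda'\ge1/B$,
$$E_x\Big[\mathbb I_{\mathcal E}\int_{|y-x|>\sigma\log^2n}f(y)e^{\ell(y)-\ell(x)}dy\Big]=\int_{|y-x|>\sigma\log^2n}f(y)P_y(\mathcal E)dy\le2e^{-c\log^4n}.$$
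By Markov's inequality, the integral on the left is at most $e^{-\log^3n}$ outside an event of negligible probability.

On $\mathcal E$ and in the window, (C.1) gives $|\rho(u)|\lesssim\tau(1+|\zeta|)(1+|u|)^3=o(1)$. So the corresponding integral over the window is $\gtrsim\tau$. This proves (1), with
$$|N-1|\lesssim\tau(1+|\zeta|)(1+|\xi|)^3.$$
It follows that $\mathcal N\lesssim\tau(1+|\zeta|)(1+|\xi|)^5$ on the event in (1). Elsewhere $\mathcal N\lesssim D$. This proves (2). $\square$

**Lemma 3.** *Let $\|\eta\|_s\le1$, $A\Subset A'\subset\mathcal J$, $x\in A$ and $\Omega=\Omega_\eta(A')$.*

**(1):** *$E_xc_\eta=\sigma^2H_\eta(x)+O(\tau^2\Omega)$.*

**(2):** *For every additive $W$ with $E_xW=0$ and $E_xW^2=1$,*
$$E_x[p_\eta W]=\sigma^2H_\eta(x)E_x[\ell'(x)W]+O(\tau\Omega).$$

*Proof.* Replace $\eta$ outside $A'$ by its values at the endpoints of $A'$. This changes $H_\eta(x)$ negligibly. By Lemma 2 (1), it also changes $p_\eta$ and $c_\eta$ negligibly in $L_2(P_x)$. After the replacement,
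$$|\eta(x+\sigma u)-\eta(x+\sigma u')|\lesssim\Omega(1+|u-u'|)\qquad\text{for all }u,u'.$$

Put $\Gamma(v)=\int\eta(x+\sigma u)\varphi(u-v)du$. Derivatives of $\varphi$ integrate to zero, so $\|\Gamma^{(j)}\|_\infty\lesssim\Omega$ for $1\le j\le4$. Under the density $\varphi(u-\xi)$, the covariance of $u$ and $\eta(x+\sigma u)$ is $\Gamma'(\xi)$. Centering $\eta$ at $\eta(x)$ and comparing $\pi$ with this density gives
$$p_\eta=\Gamma(\xi)+O(\Omega\mathcal N),\qquad c_\eta=\sigma\Gamma'(\xi)+O\big(\tau\Omega\mathcal N(1+|\xi|+\mathcal N)\big). \tag{C.2}$$

Write $\xi=\sum_d\xi_d$, with independent centered terms $|\xi_d|\lesssim\tau$ and total variance one. Lindeberg's replacement argument gives
$$E_x\Gamma'(\xi)=\int\Gamma'\varphi+O(\tau\Omega)=\sigma H_\eta(x)+O(\tau\Omega). \tag{C.3}$$
Part (1) follows from (C.2), (C.3) and Lemma 2 (2).

For (2), write $W=\sum_dW_d$ with centered terms. Expanding $\Gamma$ around $\xi-\xi_d$, which is independent of $Z_d$,
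$$E_x[W_d\Gamma(\xi)]=E_x[W_d\xi_d]\,E_x\Gamma'(\xi)+O(\tau^2\Omega E_x|W_d|).$$
Sum over $d$ and use $\sum_dE_x|W_d|\le\sqrt D$. Then (C.2), (C.3) and Lemma 2 (2) give the claim. $\square$

The next lemma recovers $\eta$ from $H_\eta$ at a resolution finer than $\tau$ by the factor $\sqrt{\log n}$.

**Lemma 4.** *Let $\|\eta\|_s\le1$ and $e\ge0$. Suppose that*
$$\|H_\eta\|_{L_2(A)}\lesssim e+\Omega_\eta(A')$$
*for all fixed intervals $\mathcal I\subset A\Subset A'\subset\mathcal J_0$. Then $\sup_{\mathcal I}|\eta^\circ|\lesssim e+\omega_n$.*

*Proof.* Let $\Theta(x,v)=\int\eta(x+vu)\varphi(u)du$ and $v(x)=\sqrt2\sigma(x)$. Then $H_\eta(x)=\partial_1\Theta(x,v(x))$, and $|v'|\lesssim\tau$ by (A.1). For $x\in A\Subset A'$ and $v\asymp\tau$, differentiating the normal density gives
$$|\Theta-\eta(x)|+\tau|\partial_2\Theta|+\tau^2|\partial_1\partial_2\Theta|\lesssim\Omega_\eta(A'). \tag{C.4}$$

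Let $K=c\sqrt{D\log D}$, with $c$ so small that $e^{v(x)^2K^2/2}\le D^{1/20}$ on $\mathcal X$. The function $\eta_K=\eta*k_K$ satisfies $\|\eta-\eta_K\|_\infty\lesssim\omega_n$.

Take $\mathcal I\subset A''\Subset A\Subset A'\subset\mathcal J_0$, a point $x_0\in A''$, and $v_0=v(x_0)$. Define the deconvolution kernel $\mathbb K$ by $\mathbb K^{\rm ft}(t)=k^{\rm ft}(t/K)e^{v_0^2t^2/2}$. Then
$$\eta_K'(x_0)=\int\mathbb K(x_0-x)\,\partial_1\Theta(x,v_0)dx.$$
Integration by parts in the inversion formula gives, for every $j$,
$$|\mathbb K(y)|\le C_jKD^{1/19}(1+K|y|)^{-j}.$$

Since $\partial_1\Theta$ is bounded, the region $|x-x_0|>D^{-1/4}$ contributes negligibly. On the remaining region, (C.4) gives
$$|\partial_1\Theta(x,v_0)-H_\eta(x)|\lesssim|x-x_0|\,\Omega_\eta(A')/\tau.$$
By the Cauchy–Schwarz inequality and the hypothesis,
$$|\eta_K'(x_0)|\lesssim K^{1/2}D^{1/19}\|H_\eta\|_{L_2(A)}+D^{1/19}\Omega_\eta(A')\lesssim D^{1/3}\{e+\Omega_\eta(A')\}.$$
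Consequently
$$\Omega_\eta(A'')\lesssim\omega_n+\tau\sup_{A''}|\eta_K'|\lesssim\omega_n+D^{-1/6}\{e+\Omega_\eta(A')\}.$$

Start from $\Omega_\eta(\mathcal J_0)\lesssim1$ and iterate $\lceil3s\rceil+1$ times along fixed nested intervals. This gives $\Omega_\eta(A_*)\lesssim e+\omega_n$ for a fixed interval $A_*\Supset\mathcal I$. On $\mathcal I$, (C.4) shows that
$$\Theta(x,v(x))=\eta(x)+O(\Omega_\eta(A_*)),\qquad\frac d{dx}\Theta(x,v(x))=H_\eta(x)+O(\Omega_\eta(A_*)).$$
Integrate the second relation and apply the hypothesis with $A=\mathcal I$ and $A'=A_*$. $\square$

**Lemma 5.** *There are constants $C_0$ and $J$ such that, for every smooth $\alpha$ supported in $\mathcal I$ and all $|t|\ge C_0\sqrt{D\log n}$,*
$$E\big|E[\alpha(X^*)e^{\mathrm itX^*}|Z]\big|\lesssim n^{-2}\|\alpha\|_J.$$

*Proof.* Let $\|\alpha\|_J=1$. Compute the outer expectation by conditioning on the value $x$ of $X^*$ that generated $Z$. Values outside $\mathcal J_0$ contribute at most
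$$E\big[P(X^*\notin\mathcal J_0|Z)P(X^*\in\mathcal I|Z)\big]=\int_{\mathcal I}f(x)E_x\big[P(X^*\notin\mathcal J_0|Z)\big]dx,$$
which is negligible by Lemma 2 (1).

For $x\in\mathcal J_0$, work on the event of Lemma 2 (1). Take Taylor expansions of $\alpha$, of $\rho$ and of the exponential function, to a large fixed order $J$. By (C.1) and $\tau\le n^{-\gamma/2}$, on the window
$$\alpha(x+\sigma u)e^{\rho(u)}=Q(u)+O(n^{-2}),$$
where $Q$ is a polynomial with bounded degree and bounded coefficients.

The integral of $Q(u)\varphi(u-\xi)e^{\mathrm it\sigma u}$ extends from the window to $\mathbb R$ with negligible error. Finally,
$$\Big|\int u^j\varphi(u-\xi)e^{\mathrm it\sigma u}du\Big|\le C_j(1+|\xi|+|t|\sigma)^je^{-t^2\sigma^2/2},$$
which is $O(n^{-2})$ when $C_0$ is large. $\square$

**Lemma 6.** *Suppose Assumptions 1–3 hold and $D\le\sqrt n$. Outside an event of negligible probability,*
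$$|\hat f(x)-f(x)|+\max_d\sup_z|\hat f_d(z|x)-f_d(z|x)|\le D^{1/25}n^{-1/2}\qquad\text{for all }x\in\mathcal J_2.$$

*Proof.* Apply Bernstein's inequality on a grid of mesh $1/n$ in $(t,z)$, using Lipschitz continuity in $t$ and bracketing in $z$. Outside an event of negligible probability, all sample analogs of (2.1) are within $n^{-1/2}\log n$ of their means. The moments (2.1) under $P$ and $\hat P$ then differ by $O(n^{-1/2}\log n)$. The rest of the argument is deterministic.

Let $\Phi_d(z|x)$ be the conditional distribution functions. Put
$$\Delta(x)=|\hat f(x)-f(x)|+\max_d\sup_z|\hat\Phi_d(z|x)-\Phi_d(z|x)|,\qquad\Delta(A)=\sup_A\Delta.$$

**Step 1:** Decompose the moments.

For $y\in\mathbb R$ let $h=k_L(\cdot-y)$, so that $\|h'\|_\infty\lesssim L^2$ and $\|h''\|_\infty\lesssim L^3$. For $V$ as in (2.1), define
$$q_V(\lambda(x))=\frac{f(x)E_xV}{\lambda'(x)},\qquad R(x)=E_x\big[V\{h(T)-h(\lambda(x))\}\big],$$
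with $q_V=0$ outside $\lambda(\mathcal X)$. Then
$$E[Vh(T)]=q_V*k_L(y)+\int fR.$$
Each derivative of $q_V$ is bounded on $\mathbb R$, uniformly in $V$ and the design. So $q_V*k_L-q_V$ is negligible. The same holds under $\hat P$. Since $h^{\rm ft}$ is bounded and supported in $[-L,L]$,
$$|\hat q_V(y)-q_V(y)|\lesssim Ln^{-1/2}\log n+\int|\hat f\hat R-fR|. \tag{C.5}$$

**Step 2:** Show that
$$|R(x)|+|\hat R(x)|\lesssim\tau L^2,\qquad|\hat R(x)-R(x)|\lesssim\tau L^3\Delta(x). \tag{C.6}$$

The first bound follows from $\mathrm{Var}_xT\le\tau^2$. For the second, fix $x$. For $a\in[0,1]$, let $E^a$, $\lambda^a$ and $R^a$ correspond to the densities $(1-a)f_d+a\hat f_d$. Put
$$\Psi_d(z)=E^a[V\{h(T)-h(\lambda^a)\}|Z_d=z].$$
Differentiate in $a$ and integrate by parts in $z$, using $\hat\lambda-\lambda=-D^{-1}\sum_d\int(\hat\Phi_d-\Phi_d)dz$. This gives
$$\frac{dR^a}{da}=-\sum_d\int(\hat\Phi_d-\Phi_d)\Big\{d\Psi_d(z)-\frac{h'(\lambda^a)E^aV}Ddz\Big\}.$$

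If $V$ does not involve $Z_d$, then $\Psi_d'(z)=D^{-1}E^a[Vh'(T)|Z_d=z]$. The measure in braces then has total variation $O(\tau L^3/D)$. For the at most one remaining index, its total variation is $O(\tau L^2)$. This proves (C.6).

**Step 3:** Iterate.

On $\lambda(\mathcal J)$ we have $q_1\gtrsim1$ and $\lambda^{-1}=q_{X^*}/q_1$. By (C.5) and (C.6), $\hat q_V-q_V=o(1)$ uniformly. Hence on $\lambda(\mathcal J)$, $\hat q_1\gtrsim1$ and
$$\hat\lambda^{-1}=\hat q_{X^*}/\hat q_1=\lambda^{-1}+o(1).$$

Let $A\Subset A'\subset\mathcal J$ and $y\in\lambda(A)$. For $x\notin A'$, both $\lambda(x)$ and $\hat\lambda(x)$ are bounded away from $y$. So $R(x)$ and $\hat R(x)$ are negligible, by (A.1) and the decay of $k$. Therefore
$$\sup_V\sup_{\lambda(A)}|\hat q_V-q_V|\lesssim e:=Ln^{-1/2}\log n+\tau L^3\Delta(A').$$

For $x\in A$ put $x'=\hat\lambda^{-1}(\lambda(x))$. Taking ratios of the functions $q_V$ gives
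$$|x'-x|+|\hat\Phi_d(z|x')-\Phi_d(z|x)|+\Big|\frac{\hat f(x')}{\hat\lambda'(x')}-\frac{f(x)}{\lambda'(x)}\Big|\lesssim e.$$
By smoothness, $x'$ may be replaced by $x$ in the last two terms. In particular $|\hat\lambda-\lambda|\lesssim e$ on $A$.

On a fixed interval, the Landau–Kolmogorov inequality states that
$$\|u'\|_\infty\le C_j\big(L\|u\|_\infty+L^{1-j}\|u^{(j)}\|_\infty\big).$$
With $j$ large, it gives $|\hat\lambda'-\lambda'|\lesssim Le$ on $A$. Hence
$$\Delta(A)\lesssim L^2n^{-1/2}\log n+\tau L^4\Delta(A').$$

Here $\tau L^4=D^{-0.46}$. Iterating $\lceil2/\gamma\rceil$ times along fixed intervals between $\mathcal J$ and $\mathcal J_2$ gives $\Delta(\mathcal J_2)\lesssim L^2n^{-1/2}\log n$. The Landau–Kolmogorov inequality in $z$ then bounds $|\hat f_d-f_d|$ by $O(L^3n^{-1/2}\log n)$. Since $L^4=D^{1/25}$, the lemma follows. $\square$

## References

[1] Ben-Moshe, D., D'Haultfœuille, X. and A. Lewbel (2017) Identification of additive and polynomial models of mismeasured regressors without instruments, *Journal of Econometrics*, 200, 207-222.

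[2] Diaconis, P. and D. Ylvisaker (1979) Conjugate priors for exponential families, *Annals of Statistics*, 7, 269-281.

[3] Dong, H., Otsu, T. and L. Taylor (2022) Nonparametric estimation of additive models with errors-in-variables, *Econometric Reviews*, 41, 1164-1204.

[4] Donoho, D. L. (1994) Statistical estimation and optimal recovery, *Annals of Statistics*, 22, 238-270.

[5] Douglas, J. (1997) Joint consistency of nonparametric item characteristic curve and ability estimation, *Psychometrika*, 62, 7-28.

[6] Efron, B. (1975) Defining the curvature of a statistical problem (with applications to second order efficiency), *Annals of Statistics*, 3, 1189-1242.

[7] Fan, J. and Y. K. Truong (1993) Nonparametric regression with errors in variables, *Annals of Statistics*, 21, 1900-1925.

[8] Feng, Y. (2020) Causal inference in possibly nonlinear factor models, arXiv:2008.13651.

[9] Ferrere, B., Gamboa, F. and J.-M. Loubes (2026) Minimax additive regression under unknown dependent designs, arXiv:2609.39212.

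[10] Griliches, Z. (1977) Estimating the returns to schooling: some econometric problems, *Econometrica*, 45, 1-22.

[11] Györfi, L., Kohler, M., Krzyżak, A. and H. Walk (2002) *A Distribution-Free Theory of Nonparametric Regression*, Springer.

[12] Han, K., Müller, H.-G. and B. U. Park (2018) Smooth backfitting for additive modeling with small errors-in-variables, with an application to additive functional regression for multiple predictor functions, *Bernoulli*, 24, 1233-1265.

[13] Han, K. and B. U. Park (2018) Smooth backfitting for errors-in-variables additive models, *Annals of Statistics*, 46, 2216-2250.

[14] Jeon, J. M. and G. Van Bever (2022) Additive regression with general imperfect variables, arXiv:2212.05745.

[15] Jirak, M., Meister, A. and A. Rohde (2026) Asymptotic equivalence for nonparametric additive regression, arXiv:2602.10274.

[16] Kneip, A. and P. Sarda (2011) Factor models and variable selection in high-dimensional regression analysis, *Annals of Statistics*, 39, 2410-2447.

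[17] Ramsay, J. O. (1991) Kernel smoothing approaches to nonparametric item characteristic curve estimation, *Psychometrika*, 56, 611-630.

[18] Robinson, P. M. (1988) Root-N-consistent semiparametric regression, *Econometrica*, 56, 931-954.

[19] Stone, C. J. (1982) Optimal global rates of convergence for nonparametric regression, *Annals of Statistics*, 10, 1040-1053.

[20] Tsybakov, A. B. (2009) *Introduction to Nonparametric Estimation*, Springer.

[21] Vinayak, R. K., Kong, W., Valiant, G. and S. Kakade (2019) Maximum likelihood estimation for learning populations of parameters, *Proceedings of the 36th International Conference on Machine Learning*.

[22] Williams, B. (2019) Identification of a nonseparable model under endogeneity using binary proxies for unobserved heterogeneity, *Quantitative Economics*, 10, 527-563.
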